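# Nonsmooth Nonconvex Multiobjective Optimization from Pareto Dominance Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $m\ge2$ objectives on $\mathbb R^n$ when the only available information is whether one point Pareto dominates another. The objectives are 1-Lipschitz, and their sum has initial gap at most $\Delta$. For $\epsilon\le1/2$, we give a randomized method that finds a $(\delta,\epsilon)$-Goldstein stationary point, with probability at least $2/3$, using
$$\big(C+C/(\epsilon\sqrt m)\big)^{m-1}+Q^*$$
dominance queries. Here $Q^*$ is polynomially bounded in $n$, $m$, $1/\epsilon$ and $\Delta/\delta$. For fixed $m$, $n\ge\epsilon^{-2}$ and $\Delta\ge\delta$, it equals $(n\Delta\delta^{-1}\epsilon^{-3})^{1+o(1)}$, nearly the best rate known with exact function values. The exponential term is paid only once, to find a first comparable pair. For $n\ge m$ and small $\epsilon$, we prove that this term is necessary, up to the value of the absolute constant $C$.

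**Keywords.** Nonsmooth nonconvex multiobjective optimization, Gradient-free method, Pareto dominance, Oracle complexity.

## 1. Introduction

The solutions of a multiobjective optimization problem (MOP) are defined by a partial order: one point dominates another if it is at least as good in every objective. This order needs no weights and no common units. It also drives selection in evolutionary methods such as NSGA-II [9]. With many objectives, however, most pairs of points are incomparable, and this is commonly blamed for the poor performance of dominance-based search. Rigorous negative results are known for particular algorithms on discrete benchmarks [22]. We ask what the best possible dominance-based method can achieve on a continuous problem.

Zhao, You and Chen [21] observed that heuristics lack guarantees and that scalarization parameters are hard to choose. They combined randomized smoothing with common descent directions, and proved a rate for Lipschitz MOPs in terms of the Goldstein stationarity used in [10]. Their method needs numerical values of all objectives. So do the derivative-free methods analyzed for smooth MOPs in [7, 15], which test for sufficient decrease.

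For one $L$-Lipschitz objective with gap $\Delta$, the bound of [14] was improved to $O(nL^2\Delta\delta^{-1}\epsilon^{-3})$ evaluations in [12]. This remains the best known bound in high dimension; see [11, 20] for lower bounds. Comparison oracles have been studied for smooth functions [19], for convex preferences [17], and for Lipschitz functions under noisy comparisons [2, 3]. Those works concern a total order. Under Pareto dominance, a method may instead receive the answer "incomparable" to almost every query.

For $m\ge 2$ objectives that are $L$-Lipschitz and whose sum has initial gap at most $\Delta$, and for $\epsilon\le L/2$, put
$$Q=\Big(n+\frac{L^2}{\epsilon^2}\Big)\Big(m+\frac{\Delta}{L\delta}\Big)\frac{L^3}{\epsilon^3},\qquad Q^*=Q\exp\Big(C\sqrt{\log Q\cdot\log(m\log Q)}\Big).\tag{1.1}$$
Thus $Q^*\le Q^{O(1)}$ always, and $Q^*=Q^{1+o(1)}$ for fixed $m$. We prove three results about finding a $(\delta,\epsilon)$-Goldstein stationary point with probability at least $2/3$.

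1. From any initial point, $\big(C+CL/(\epsilon\sqrt m)\big)^{m-1}+Q^*$ dominance queries suffice (Theorem 4.7).
2. Suppose we are also given a point within distance $Q\delta$ of the initial point that improves every objective by $L\delta/Q$. Then $Q^*$ queries suffice, so the cost is polynomial even in $m$ (Theorem 4.5).
3. Without such a point, $\frac12\big(L/(240\epsilon\sqrt m)\big)^{m-1}$ queries are necessary, provided that $n\ge m$, $\epsilon\le L/4$ and $\Delta\ge40m\epsilon\delta$ (Theorem 5.1).

So many objectives are an obstacle for every dominance-based method, but the exponential cost lies entirely in finding the first comparable pair. After that, one bit per query is nearly as useful as an exact value. Indeed, if $n\ge L^2/\epsilon^2$ and $\Delta\ge mL\delta$, then $Q$ has the order of the bound on scalar evaluations that [12] gives for the average of the objectives. We know of no earlier upper or lower complexity bound for this task with a dominance oracle.

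Our method keeps about half of a Gaussian population below a set of reference points, and adds references slowly enough that it never loses contact with them. Several ingredients are borrowed.

- Tracking a quantile of a population comes from the cross-entropy method and information-geometric optimization [16, 1].
- Median smoothing appears in certified robustness [4].
- Learning the direction by online gradient steps [23] follows the online-to-nonconvex conversion [8].
- Our recursion for handling long lists of references is inspired by Clarkson's constraint sampling [6].

Section 2 fixes the model. Section 3 develops median smoothing. Section 4 presents and analyzes the method, and Section 5 proves the lower bound.

## 2. Preliminaries

We consider
$$\min_{x\in\mathbb R^n}F(x):=(F_1(x),\dots,F_m(x)),\qquad m\ge2,\tag{2.1}$$
where every $F_i$ is $L$-Lipschitz and the initial point $x^0$ satisfies
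$$\sum_iF_i(x^0)-\inf_x\sum_iF_i(x)\le\Delta .\tag{2.2}$$
Vector inequalities are componentwise, and $\mathbb B_r(x)$ is the closed Euclidean ball. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 2.1.** A *dominance query* at $(x,z)$ returns one bit, telling whether $F(x)\le F(z)$.

An algorithm knows $n,m,L,\Delta,\delta,\epsilon,x^0$ and accesses $F$ only through such queries. Two queries distinguish strict dominance, equality and incomparability.

**Definition 2.2.** [10, 21] With $\partial$ the Clarke subdifferential, let
$$\partial_\delta F(x)=\operatorname{conv}\bigcup_{i=1}^m\ \bigcup_{y\in\mathbb B_\delta(x)}\partial F_i(y).$$
The point $x$ is *$(\delta,\epsilon)$-Goldstein stationary*, or simply *stationary*, if this compact convex set contains a vector of norm at most $\epsilon$.

Dividing $F,\epsilon,\Delta$ by $L$ changes neither the oracle nor $Q$. Outside the statements of theorems and corollaries, we therefore take $L=1$ and $0<\epsilon\le1/2$.

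For a unit vector $u$, call a function $\varphi$ *$u$-decreasing* if it is 1-Lipschitz and $\varphi(y+tu)\le\varphi(y)-\epsilon t$ for all $y\in\mathbb R^n$ and $t\ge0$. This property is preserved by finite maxima and by adding constants.

**Lemma 2.3.** If $x$ is not stationary, there are a unit vector $u=u(x)$ and $u$-decreasing functions $G_1,\dots,G_m$ such that $G=F$ on $\mathbb B_\delta(x)$.

*Proof.* Let $g^*$ be the shortest vector in $\partial_\delta F(x)$, and let $u=-g^*/\|g^*\|$. Then $\partial_\delta F(x)$ lies in the set $\{g:\|g\|\le1,\ \langle g,u\rangle\le-\epsilon\}$. Let $h$ be the support function of this set.

Lebourg's mean value theorem [5] gives $F_i(y)-F_i(w)\le h(y-w)$ for $y,w\in\mathbb B_\delta(x)$. Hence
$$G_i(y)=\min_{w\in\mathbb B_\delta(x)}\{F_i(w)+h(y-w)\}$$
agrees with $F_i$ on the ball. By subadditivity of $h$, we have $G_i(y+e)\le G_i(y)+h(e)$ for all $y,e$. Finally, $h(e)\le\|e\|$ and $h(tu)\le-\epsilon t$. □

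We call $G$ the *local model* at $x$.

Let $Z$ be a standard Gaussian vector in $\mathbb R^k$ with law $\gamma$, and let $\Phi$ be the standard normal distribution function. We use three classical facts [13].

- If $\gamma(A)\ge1/2$, then $\gamma(A+\mathbb B_t(0))\ge\Phi(t)$ (isoperimetry).
- A 1-Lipschitz function of $Z$ has variance at most 1.
- $\mathbb P[\|Z\|>\sqrt k+t]\le e^{-t^2/2}$.

**Lemma 2.4.** For a Borel set $A\subset\mathbb R^k$, let $P_A(h)=\mathbb P[h+Z\in A]$. Then:

(i) $\nabla P_A(h)=\mathbb E[Z\mathbf 1_A(h+Z)]$ has norm at most 1, and $P_A(h)\ge P_A(0)+\langle\nabla P_A(0),h\rangle-\|h\|^2/4$;

(ii) $\|\mathbb E[Z\mathbf 1_A(Z)]\|\le\alpha\sqrt{2\log(1/\alpha)}$, where $\alpha=\gamma(A)$;

(iii) $|\mathbb P[\sigma Z\in A]-\mathbb P[\sigma'Z\in A]|\le\sqrt k\,|\log(\sigma/\sigma')|$ for $\sigma,\sigma'>0$.

*Proof.* Differentiating the density gives the gradient formula. It also bounds every second directional derivative in absolute value by $\mathbb E(Z_1^2-1)_+<1/2$. This proves (i).

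For a unit vector $w$, Jensen's inequality gives $\exp(t\,\mathbb E[\langle Z,w\rangle\mid Z\in A])\le e^{t^2/2}/\alpha$. Optimizing over $t$ proves (ii).

The derivative of $\mathbb P[\sigma Z\in A]$ with respect to $\log\sigma$ is $\mathbb E[(\|Z\|^2-k)\mathbf 1_A(\sigma Z)]$. Its absolute value is at most $\sqrt{2k}/2$, which proves (iii). □

## 3. Median Smoothing

The smoothing in [14, 21] averages function values, which dominance queries do not reveal. We use the median instead. Put $\tau=\epsilon/100$.

Let $\varphi$ be $u$-decreasing and let $\sigma>0$. The law of $\varphi(y+\sigma Z)$ has no atoms, since $\varphi$ is strictly monotone on lines parallel to $u$. Its support is an interval, since $\varphi$ is continuous. It therefore has a unique median $q(y)$. Define
$$p(y)=\mathbb E\big[Z\,\mathbf 1\{\varphi(y+\sigma Z)\le q(y)\}\big].$$

**Lemma 3.1.** The following statements hold.

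(i) The function $q$ is $u$-decreasing. If $\varphi'$ is $u$-decreasing and $\varphi'\le\varphi+r$, then its median satisfies $q'\le q+r$.

(ii) $\langle p(y),u\rangle\ge\epsilon/\sqrt{2\pi}$.

(iii) Let $\|v\|\le1$. If $\langle p(y),v\rangle\ge\tau$, then $q(y+\tau\sigma v)\le q(y)$. If $\langle p(y),v\rangle\ge\langle p(y),u\rangle/5$, then
$$q(y+\tau\sigma v)\le q(y)-\epsilon\tau\sigma/10 .$$

(iv) If $|\mathbb P[\varphi(y+\sigma Z)\le0]-1/2|\le\alpha\le1/4$, then $|q(y)|\le4\sigma\alpha$.

*Proof.* Part (i) holds because medians are monotone and commute with adding constants. For the rest, let $A=\{z:\varphi(y+\sigma z)\le q(y)\}$. Then $P_A(0)=1/2$ and $\nabla P_A(0)=p(y)$. Moreover, $P_A(h)\ge1/2$ implies $q(y+\sigma h)\le q(y)$.

(ii) If $z\in A+\mathbb B_{\epsilon t}(0)$, then $z+tu\in A$. Thus $P_A(tu)\ge\Phi(\epsilon t)$ for $t\ge0$. Differentiate at $t=0$.

(iii) Write $s=\langle p(y),v\rangle$. The first claim follows from $P_A(\tau v)\ge1/2+\tau s-\tau^2/4$. Under the second hypothesis, (ii) gives $s\ge\tau$. For $h=\tau v-\tau u/10$ we obtain
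$$P_A(h)\ge\tfrac12+\tfrac12\tau s-\tfrac14(1.1\tau)^2\ge\tfrac12 .$$
By (i), $q(y+\tau\sigma v)\le q(y+\sigma h)-\epsilon\tau\sigma/10\le q(y)-\epsilon\tau\sigma/10$.

(iv) Isoperimetry, applied to $A$ or to its complement, gives $\Phi(|q(y)|/\sigma)\le1/2+\alpha$. Now use $\Phi(t)\ge1/2+t/4$ on $[0,1]$. □

Part (iii) replaces a sufficient decrease test. Its hypothesis compares two inner products with $p(y)$, and $p(y)$ depends only on a sublevel set.

## 4. Convergence Analysis

We first describe the method when a comparable pair is available. We then analyze it, and finally show how to find such a pair.

### 4.1. The method

Let $D=m+\Delta/\delta$ and $\ell=\lceil C_0\log Q\rceil$. Here $C_0$ is a sufficiently large absolute constant, and numerical inequalities involving $\ell$ use this without further mention. Note that $Q\ge80$. Set
$$N=\Big\lceil\frac{\ell^4\sqrt{n+\epsilon^{-2}}}{\epsilon}\Big\rceil,\qquad \bar\sigma=\frac{\delta}{4N\tau},\qquad\sigma_0=\frac{\bar\sigma}Q,\qquad\rho=\frac\epsilon\ell,\qquad\beta=e^{-\ell^2/2},$$
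$$d=\Big\lceil\sqrt{\log Q/\log(m\log Q)}\Big\rceil,\qquad b=\big\lceil(\ell DN/\epsilon)^{1/d}\big\rceil,\qquad K=b^d .$$
These choices give
$$N\rho^2\ge\ell^2,\qquad d\le\ell/C_0,\qquad KN\le2^{d+2}\ell^9Q,\qquad\mathbb P\big[\bar\sigma\|Z\|>50\delta/\ell^3\big]\le\beta .\tag{4.1}$$

For a finite list $W$ of *reference points*, define its *ceiling* by $c_i(W)=\min_{z\in W}F_i(z)$. The list *accepts* $w$ if $F(w)\le c(W)$, which can be decided with $|W|$ queries. Put
$$P(y,\sigma,W)=\mathbb P[W\text{ accepts }y+\sigma Z].$$
An *estimate* of $P$ is the accepted fraction of $N$ fresh samples. It is *high* if it exceeds $1/2+6\rho$, *low* if it is below $1/2+2\rho$, and *central* otherwise. To *bisect* an interval with a high and a low endpoint means to halve it repeatedly, keeping a high and a low endpoint, until a midpoint has a central estimate.

A pair $(y^0,z^0)$ is *admissible* if
$$z^0\in\mathbb B_\delta(x^0),\qquad\|y^0-z^0\|\le Q\delta,\qquad P(y^0,\sigma_0,\{z^0\})\ge1/2 .$$
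Fix such a pair. Every list below contains $z^0$. A *state* is a triple $(y,\sigma,v)$ with $\sigma_0\le\sigma\le\bar\sigma$ and $\|v\|\le1$.

---

**Algorithm 1: One step**

**Input:** a state $(y,\sigma,v)$ and a list $W$.

1. Estimate $P(y,\sigma,W)$. If the estimate is high, *recenter* as follows.
   - (a) If $\sigma=\bar\sigma$, go to (b). Otherwise estimate $P(y,\bar\sigma,W)$. If it is central, set $\sigma=\bar\sigma$. If it is low, choose the new $\sigma$ by bisecting $[\log\sigma,\log\bar\sigma]$. In these two cases go to part 2. If it is high, set $\sigma=\bar\sigma$ and go to (b).
   - (b) Draw $\ell^2$ candidates from the law of $y+\bar\sigma Z$. Find one, $z^-$, for which the estimate of $P(y,\bar\sigma,W\cup\{z^-\})$ is low. Bisect the segment $[z^0,z^-]$ to find $z$ with a central estimate of $P(y,\bar\sigma,W\cup\{z\})$. Add $z$ to $W$.

   If no candidate is low, or a bisection has not ended after $\ell$ halvings, *stop* the whole method and output $y$.

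2. With fresh samples, compute $g=\frac1N\sum_{j=1}^NZ_j\mathbf 1\{W\text{ accepts }y+\sigma Z_j\}$ and $s=\langle g,v\rangle$. If $s\ge\epsilon/12$, *move* to $y\leftarrow y+\tau\sigma v$. Then replace $v$ by the projection onto $\mathbb B_1(0)$ of
$$v+\frac8N\cdot\frac g{\max\{s,\epsilon/12\}} .$$

---

The list can grow at every step. At most $m$ references determine its ceiling, but the oracle does not tell us which ones. Algorithm 2 therefore runs on short sublists and audits the result against the longer list.

For a step $t$, write $(y_t,\sigma_t,v_t)$ for the state at the beginning of its part 2.

---

**Algorithm 2: $\mathrm{Run}(j)$, which performs $b^j$ steps**

**Input:** a state and a list $W$.

If $j=0$, apply Algorithm 1. Otherwise repeat the following $b$ times.

1. Set $R=\{z^0\}$.
2. *Trial.* Call $\mathrm{Run}(j-1)$ on copies of the current state and of $R$. Let $(y',\sigma',v')$ be its final state, $U$ the references it added, and $U_t$ those added up to and including its step $t$.
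3. *Audit.* Draw $N$ points $y'+\sigma'Z$ and test them with $R\cup U$. Draw $N$ points $y_t+\sigma_tZ$, each with an independent uniform step $t$ of the trial, and test them with $R\cup U_t$. A *witness* is a point that passes its test but is not accepted by $W$.
4. If there is no witness, *keep* the trial: adopt its steps and final state, and add $U$ to $W$. Otherwise discard it and take a witness $w$. Add to $R$ a sample of $m\ell^2$ independent uniform elements of $\{z\in W:F(w)\not\le F(z)\}$, and return to 2. After $m\ell$ consecutive discarded trials, *abort* the whole method and output $x^0$.

---

**The main method** calls $\mathrm{Run}(d)$ with state $(y^0,\sigma_0,0)$ and list $\{z^0\}$. It splits the resulting $K$ steps into $J=\lfloor K/N\rfloor$ consecutive *blocks* of $N$ steps, ignoring any remainder. The *anchor* of a block is the point $y_t$ of its first step. The output is the anchor of a uniformly random block.

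Every executed step, even one that is later discarded, continues a definite sequence of earlier steps. Its block and anchor are therefore determined before its samples are drawn.

### 4.2. Cost and invariants

Let $\mathcal E$ be the event that the following hold throughout the execution. Expectations and probabilities in this list are conditional on the past.

- **(E1)** Every estimate is within $\rho$ of the probability it estimates.
- **(E2)** In part 2 of every step, $\|g\|^2\le C(1+n/N)$ and $|\langle g-\mathbb Eg,v\rangle|\le\rho$. If the anchor $x$ is not stationary, also $|\langle g-\mathbb Eg,u(x)\rangle|\le\rho$.
- **(E3)** In part 1(b), all candidates lie in $\mathbb B_\delta(y)$. If $y$ is not stationary, some candidate $z$ has $P(y,\bar\sigma,W\cup\{z\})\le1/3$.
- **(E4)** For every kept trial, an audit point of either kind is a witness with probability at most $\rho^2$.
- **(E5)** Each enlargement of $R$ at least halves one of the positive numbers among $r_i=|\{z\in W:F_i(z)<c_i(R)\}|$, $i=1,\dots,m$.

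**Lemma 4.1.** The main method makes at most $Q^*$ queries. Moreover, $\mathbb P(\mathcal E)\ge0.99$, and on $\mathcal E$ the method does not abort.

*Proof.* Every call starts with a list of size at most $M=2m^2\ell^3$. There are at most $(m\ell b)^{d-j}$ calls at level $j$. A step costs at most $C\ell^2NM$ queries. A call at level $j\ge1$ performs at most $m\ell b$ audits, each costing at most $CN(M+b^j)$ queries. By (4.1) and $b\le8\ell^9Q^{1/d}$, the total is at most
$$Cd\,\ell^2M\,(m\ell)^d\,bKN\le(2m\ell)^{d+C}Q^{1+1/d}.\tag{4.2}$$
Put $\lambda=\log(m\log Q)$. Since $2\le\lambda\le2\log Q$, both $(d+C)\lambda$ and $(\log Q)/d$ are $O(\sqrt{\lambda\log Q})$. So (4.2) is at most $Q^*$, with the constant in (1.1) chosen after $C_0$.

The logarithm of (4.2) is also $O(\log C_0\cdot\log Q)$, and hence at most $\ell$. Thus there are at most $e^\ell$ sampling operations. It suffices to show that each violates its condition with conditional probability at most $Ce^{-c\ell^2}$.

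For (E1), this is Hoeffding's inequality.

For (E2), note that $\langle Z,w\rangle\mathbf 1_A(Z)$ is sub-Gaussian with an absolute constant, for every set $A$ and every $\|w\|\le1$. The sub-Gaussian Hoeffding inequality [18] gives the two directional bounds. A union bound over a $1/2$-net of the sphere, of size at most $5^n$, gives $\|g-\mathbb Eg\|^2\le C(n+\ell^2)/N$. Since $\|\mathbb Eg\|\le1$, the norm bound follows.

For (E3), the first assertion follows from (4.1). Suppose $y$ is not stationary and let $G$ be the local model at $y$. With probability at least $1/4-\beta$, a candidate $z$ lies in $\mathbb B_\delta(y)$ and $G_1(z)$ is below the lower quartile of $G_1(y+\bar\sigma Z)$. Such a candidate has $P(y,\bar\sigma,W\cup\{z\})\le1/4+\beta$.

For (E4), a trial with witness probability above $\rho^2$ is kept with probability at most $e^{-N\rho^2}$.

For (E5), the set being sampled is $V=\bigcup_iV_i$, where $V_i=\{z\in W:F_i(z)<F_i(w)\}$. Since $R$ accepts $w$, we have $|V_i|\le r_i$. Choose $i$ with $|V_i|\ge|V|/m>0$. Except with probability $e^{-\ell^2/2}$, the sample contains one of the $\lceil|V_i|/2\rceil$ elements of $V_i$ with the smallest values of $F_i$. The new $r_i$ is then less than $|V_i|/2$.

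Finally, the $r_i$ never increase as $R$ grows. So (E5) permits at most $m(1+\log_2(M+K))<m\ell$ consecutive discarded trials. □

Lemmas 4.2–4.4 are deterministic statements on the event $\mathcal E$.

**Lemma 4.2.** Suppose a step starts with $P(y,\sigma,W)\ge1/2$. If it stops, then $y$ is stationary. Otherwise:

(i) after part 1, $1/2\le P\le1/2+7\rho$;

(ii) a move increases $P$ by at least $\epsilon^2/2000$;

(iii) either $(y,\sigma,W)$ is unchanged, or the step ends with $P\ge1/2+\ell\rho^2$.

*Proof.* By (E1), the true probabilities at a high and a low endpoint differ by more than $2\rho$. After $\ell$ halvings in 1(a), they would differ by at most $2^{-\ell}\sqrt n\log Q<2\rho$, by Lemma 2.4(iii). So that bisection ends in time.

Suppose that $y$ is not stationary, and let $G$ be its local model. By (E1) and (E3), a low candidate $z^-$ exists. Also $\|z^--z^0\|\le(Q+K+1)\delta$.

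If two ceilings satisfy $\|c-c'\|_\infty\le r$, then $G(w)\le c$ implies $G(w+ru/\epsilon)\le c'$. By Lemma 2.4(i) and (4.1), it follows that
$$|P(y,\bar\sigma,W\cup\{z\})-P(y,\bar\sigma,W\cup\{z'\})|\le\frac{\|z-z'\|}{\epsilon\bar\sigma}+2\beta .$$
After $\ell$ halvings the right side is less than $2\rho$. So the bisection in 1(b) also ends in time, and the step does not stop.

Part (i) follows from (E1). By Lemma 2.4(i) and (E2), a move increases $P$ by at least $\tau(\epsilon/12-\rho)-\tau^2/4\ge\epsilon^2/2000$. For (iii), recentering leaves $P\ge1/2+\rho$, and $\ell\rho^2=\epsilon^2/\ell\le\min\{\rho,\epsilon^2/2000\}$. □

For a step $t$ of the final sequence, let $R_t$ be the short list used in its part 2. Let $W_t\supset R_t$ consist of $z^0$ and all references added in steps $1,\dots,t$ of that sequence. Call $t$ *accurate* if
$$e_t:=P(y_t,\sigma_t,R_t)-P(y_t,\sigma_t,W_t)\le\rho .$$

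**Lemma 4.3.** Every executed step starts with $P\ge1/2$. If the method does not stop, then $W_K$ accepts some point, and at most $\epsilon K/C_0$ steps of the final sequence are inaccurate.

*Proof.* Consider a call at level $j$ that starts with $P\ge1/2$. We claim that all its subcalls start with $P\ge1/2$. We also claim that, on return, either $(y,\sigma,W)$ is unchanged or $P\ge1/2+(\ell-j)\rho^2$.

For $j=0$ this is Lemma 4.2(iii). For $j\ge1$, a trial starts with $P(y,\sigma,R)\ge P(y,\sigma,W)\ge1/2$, because $R\subset W$. If a kept trial changes $(y,\sigma)$ or adds a reference, then induction and (E4) give
$$P(y',\sigma',W\cup U)\ge P(y',\sigma',R\cup U)-\rho^2\ge\tfrac12+(\ell-j)\rho^2\ge\tfrac12 .$$
Applying this to the $b$ kept trials in turn proves both claims. By admissibility, they apply to the top call. Hence every step starts with $P\ge1/2$, and $W_K$ accepts some point.

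Let $W_t^j$ be the starting list of the level-$j$ call containing step $t$, together with the references added by the kept steps of that call up to $t$. Then $W_t^0=R_t$ and $W_t^d=W_t$. Within a kept trial of a level-$j$ call, we have $W_t^{j-1}=R\cup U_t$ and $W_t^j=W\cup U_t$.

By (E4), the average of $P(y_t,\sigma_t,W_t^{j-1})-P(y_t,\sigma_t,W_t^j)$ over such a trial is at most $\rho^2$. Summing over trials and levels gives $\sum_te_t\le d\rho^2K$. Since $e_t\ge0$, at most $d\rho K\le\epsilon K/C_0$ steps have $e_t>\rho$. □

### 4.3. Descent

We measure progress by the nonincreasing sequence $S_t=\sum_ic_i(W_t)$. Call a block *clean* if at most $\epsilon N/100$ of its steps are inaccurate.

**Lemma 4.4.** A block whose anchor is not stationary contains at least $N/2$ moves. If the block is also clean and has $\sigma_t=\bar\sigma$ throughout, then $S_t$ decreases by at least $\epsilon\delta/200$ within it.

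*Proof.* Let $G$ and $u$ be the local model and its direction at the anchor. All points $y_t$ of the block lie within $N\tau\bar\sigma=\delta/4$ of the anchor. Hence $F=G$ at $y_t+\sigma_tZ$, except with probability at most $\beta$.

*Comparison with a median.* Let $V=R_t$, or let $V=W_t$ if $t$ is accurate. The function $\varphi_V=\max_i(G_i-c_i(V))$ is $u$-decreasing. Let $q_V$ and $p_V$ be defined from it as in Section 3, with $\sigma=\sigma_t$. Lemma 4.2(i) gives
$$\big|\mathbb P[\varphi_V(y_t+\sigma_tZ)\le0]-\tfrac12\big|\le7\rho+\beta .\tag{4.3}$$
Sublevel sets of $\varphi_V$ are nested. So the events $\{R_t\text{ accepts }y_t+\sigma_tZ\}$ and $\{\varphi_V(y_t+\sigma_tZ)\le q_V(y_t)\}$ have a symmetric difference of probability at most $\rho+\beta+(7\rho+\beta)\le9\rho$.

Applying Lemma 2.4(ii) to the two parts of this difference gives
$$\|\mathbb Eg_t-p_V(y_t)\|\le18\rho\sqrt{2\log(1/\rho)}\le26\epsilon/\sqrt\ell .$$
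Together with (E2), this yields
$$|\langle g_t-p_V(y_t),w\rangle|\le\epsilon/100\qquad\text{for }w\in\{u,v_t\}.\tag{4.4}$$
Taking $V=R_t$ and using Lemma 3.1(ii), we obtain $a_t:=\langle g_t,u\rangle\ge\epsilon/3$ at every step of the block.

*Counting moves.* Let $s_t=\langle g_t,v_t\rangle$ and $\omega_t=1/\max\{s_t,\epsilon/12\}$. Projection is nonexpansive, so
$$\|v_{t+1}-u\|^2\le\|v_t-u\|^2-\frac{16}N\omega_t(a_t-s_t)+\frac{64}{N^2}\omega_t^2\|g_t\|^2 .$$
Sum over the block. Using (E2), $N\ge\ell^4/\epsilon^2$ and $N^2\ge\ell^8n/\epsilon^2$, we get
$$\sum_t\omega_t(a_t-s_t)\le\frac N4+\frac{C(1+n/N)}{\epsilon^2}\le\frac N2 .\tag{4.5}$$

Call $t$ *productive* if $s_t\ge a_t/4$. A productive step is a move, and its term in (4.5) is at least $-1$. At any other step we have $1/\omega_t\le a_t/4$ and $a_t-s_t\ge3a_t/4$, so its term is at least 3. If $k$ steps are productive, then $3(N-k)-k\le N/2$. Hence $k\ge N/2$.

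*Lowering the ceiling.* Now suppose that the block is clean and $\sigma_t=\bar\sigma$ throughout. Write $q_t$ for the median function of $\varphi_{W_t}$. There are three kinds of moves.

- At an accurate productive step, (4.4) and Lemma 3.1(ii) give
$$\langle p_{W_t}(y_t),v_t\rangle\ge\tfrac14\langle p_{W_t}(y_t),u\rangle-\tfrac{\epsilon}{80}\ge\tfrac15\langle p_{W_t}(y_t),u\rangle .$$
By Lemma 3.1(iii), $q_t(y_{t+1})\le q_t(y_t)-\epsilon\tau\bar\sigma/10$.
- At any other accurate move, $\langle p_{W_t}(y_t),v_t\rangle\ge\epsilon/12-\epsilon/100\ge\tau$. Hence $q_t(y_{t+1})\le q_t(y_t)$.
- At an inaccurate move, $q_t(y_{t+1})\le q_t(y_t)+\tau\bar\sigma$, since $q_t$ is 1-Lipschitz.

No coordinate of the ceiling increases, so Lemma 3.1(i) also gives $q_{t+1}\le q_t+S_t-S_{t+1}$.

Let $t'$ and $t''$ be the first and last accurate steps of the block. By (4.3) and Lemma 3.1(iv), $|q_t(y_t)|\le32\rho\bar\sigma$ at both. At least $N/2-\epsilon N/100-1\ge2N/5$ steps in $[t',t'')$ are accurate and productive. Telescoping $q_t(y_t)$ over this range gives
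$$S_{t'}-S_{t''}\ge\Big(\frac1{25}-\frac1{100}\Big)\epsilon N\tau\bar\sigma-64\rho\bar\sigma\ge\frac{\epsilon N\tau\bar\sigma}{50}=\frac{\epsilon\delta}{200}.\qquad\square$$

**Theorem 4.5.** Let $F_1,\dots,F_m$ be $L$-Lipschitz and satisfy (2.2). Let $\delta>0$ and $0<\epsilon\le L/2$. From an admissible pair, the main method makes at most $Q^*$ dominance queries. With probability at least $0.9$, its output $x$ is $(\delta,\epsilon)$-Goldstein stationary and satisfies
$$F_i(x)\le F_i(x^0)+2L\delta\qquad(i=1,\dots,m).\tag{4.6}$$
In particular, this holds for the pair $(y^0,x^0)$ whenever $\|y^0-x^0\|\le Q\delta$ and $F_i(y^0)\le F_i(x^0)-L\delta/Q$ for all $i$.

*Proof.* The query bound is in Lemma 4.1. Assume that $\mathcal E$ holds.

By Lemma 4.3, every possible output $x$ has $P(x,\sigma,\{z^0\})\ge1/2$ for some $\sigma\le\bar\sigma$. By (4.1), some $w\in\mathbb B_\delta(x)$ then has $F(w)\le F(z^0)$. This gives (4.6).

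If the method stops, its output is stationary by Lemma 4.2. Otherwise, we count the blocks whose anchors are not stationary.

- By Lemma 4.3 and $K\le2JN$, at most $200J/C_0$ blocks are not clean.
- At most one block contains both a step with $\sigma_t<\bar\sigma$ and a step with $\sigma_t=\bar\sigma$.
- While $\sigma_t<\bar\sigma$, the only reference is $z^0$. Each move raises $P$ by at least $\epsilon^2/2000$, and all changes of $\sigma$ together lower it by at most $\sqrt n\log Q$. So this period contains at most $2000(1+\sqrt n\log Q)/\epsilon^2$ moves. By Lemma 4.4, it contains at most $1/\epsilon$ blocks with nonstationary anchors.
- Since $W_K$ accepts a point, $S_K\ge\inf\sum_iF_i$. The total decrease of $S_t$ is therefore at most $\Delta+m\delta=D\delta$. By Lemma 4.4, at most $200D/\epsilon$ of the remaining blocks have nonstationary anchors.

As $J\ge\ell D/(2\epsilon)$, these counts add up to at most $J/20$. The success probability is thus at least $0.99\cdot0.95>0.9$.

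For the last assertion, (4.1) gives $P(y^0,\sigma_0,\{x^0\})\ge1-\beta$, so the pair is admissible. □

### 4.4. Finding the first comparable pair

The next lemma bounds the probability that two random points are comparable. The bound does not depend on the dimension.

**Lemma 4.6.** Let $E=\big(C_1(1+1/(\epsilon\sqrt m))\big)^{m-1}$, where $C_1$ is a large enough absolute constant, and let $t_0=(8\log(2E))^{-1/2}$. If $H_1,\dots,H_m$ are $u$-decreasing and $Z,Z'$ are independent standard Gaussian vectors, then
$$\mathbb P[H(Z)\le H(Z')]\ge1/E .$$
Conditionally on this event, with probability at least $1/2$ we have $H_i(Z)\le H_i(Z')-\epsilon t_0$ for all $i$.

*Proof.* Let $h=\epsilon\sqrt m$ and $V_i=H_i-\mathbb EH_i(Z)$, so that $\mathbb E|V_i(Z)|\le1$. By Markov's inequality, the set
$$\Gamma=\Big\{z:\ |\langle z,u\rangle|\le2,\ \ \sum_{i\ge2}|V_i(z)-V_1(z)|\le8(m-1)\Big\}$$
has Gaussian measure at least $1/2$.

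Give $z\in\Gamma$ the label $\big(\lfloor(V_i(z)-V_1(z))/h\rfloor\big)_{i\ge2}$. Each label has $\ell_1$-norm at most $(m-1)\Lambda$, where $\Lambda=1+8/h$. The number of labels is therefore at most
$$\sum_{k\in\mathbb Z^{m-1}}e^{m-1-\|k\|_1/\Lambda}\le(3e\Lambda)^{m-1}.$$

Consider the event that $Z,Z'\in\Gamma$ have the same label and $H_1(Z)\le H_1(Z')$. By the Cauchy–Schwarz inequality and symmetry, its probability is at least $\frac18(3e\Lambda)^{-(m-1)}$. On this event $H_i(Z)\le H_i(Z')+h$ for all $i$, and so $H(Z+\sqrt m\,u)\le H(Z')$.

On $\Gamma$, translation by $\sqrt m\,u$ multiplies the Gaussian density by at least $e^{-2\sqrt m-m/2}\ge e^{-2m}$. Hence
$$\mathbb P[H(Z)\le H(Z')]\ge\tfrac18e^{-2m}(3e\Lambda)^{-(m-1)}\ge1/E .$$

Now let $\pi(t)=\mathbb P[H(Z-tu)\le H(Z')]$. Lemma 2.4, applied in $\mathbb R^{2n}$, gives $|(\log\pi)'|\le\sqrt{2\log(2E)}$ as long as $\pi\ge1/(2E)$. It follows that $\pi(t_0)\ge e^{-1/2}\pi(0)\ge\pi(0)/2$. The event defining $\pi(t_0)$ implies $H_i(Z)\le H_i(Z')-\epsilon t_0$ for all $i$. □

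**Theorem 4.7.** Let $F_1,\dots,F_m$ be $L$-Lipschitz and satisfy (2.2). Let $\delta>0$ and $0<\epsilon\le L/2$. There is a randomized algorithm that makes at most
$$\Big(C+\frac{CL}{\epsilon\sqrt m}\Big)^{m-1}+Q^*$$
dominance queries and, with probability at least $2/3$, outputs a $(\delta,\epsilon)$-Goldstein stationary point satisfying (4.6).

*Proof.* Let $r=\delta/\big(\sqrt n+\sqrt{2\log(10^5E)}\big)$. Draw and query $\lceil100E\rceil$ independent pairs $(y,z)=(x^0+rZ,\,x^0+rZ')$. If any drawn point lies outside $\mathbb B_\delta(x^0)$, output $x^0$. This happens with probability at most $0.003$.

Otherwise, estimate $P(y,\sigma_0,\{z\})$ for the first ten pairs with $F(y)\le F(z)$, or for all such pairs if there are fewer. If some estimate is at least $3/4$, run the main method from that pair. If none is, output $x^0$. The query bound follows after enlarging the constants.

With probability at least $0.99$, these estimates are all within $\rho$ of the true values. Any selected pair is then admissible, and Theorem 4.5 applies. It remains to show that a pair is likely to be selected when $x^0$ is not stationary.

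In that case let $G$ be the local model at $x^0$, and apply Lemma 4.6 to $H(z)=G(x^0+rz)/r$. The number of pairs with $G(y)\le G(z)$ is binomial with mean at least 100. By Chebyshev's inequality, it is at least ten except with probability $0.013$. Except with a further probability $2^{-10}$, one of the first ten has
$$G_i(y)\le G_i(z)-\epsilon rt_0\qquad\text{for all }i.$$
Since $\log E\le Cm/\epsilon$, we have $\epsilon rt_0\ge c\epsilon\delta/(n+m/\epsilon)\ge c\delta/Q$. As $F=G$ at the drawn points, (4.1) gives $P(y,\sigma_0,\{z\})\ge1-\beta$. So a pair is selected.

All the failure probabilities, including that of Theorem 4.5, sum to less than $1/3$. □

## 5. A Lower Bound

We now show that the exponential term cannot be avoided. The algorithm may query and output arbitrary points of $\mathbb R^n$, and it need not satisfy (4.6).

**Theorem 5.1.** Let $n\ge m\ge2$, $\delta>0$, $0<\epsilon\le L/4$ and $\Delta\ge40m\epsilon\delta$. Suppose that a randomized algorithm makes at most $k$ dominance queries. Suppose also that it finds a $(\delta,\epsilon)$-Goldstein stationary point with probability at least $2/3$, for all bounded $L$-Lipschitz objectives satisfying (2.2). Then
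$$k\ge\frac12\Big(\frac L{240\,\epsilon\sqrt m}\Big)^{m-1}.$$

*Proof.* Let $T=20\delta$ and let $\zeta(s)=\operatorname{dist}(s,2T\mathbb Z)$ be the triangle wave. Draw independently $a_1,\dots,a_{m-1}$ uniformly from $[-m^{-1/2},m^{-1/2}]$, and $\theta_1,\dots,\theta_m$ uniformly from $[0,2T]$. Define
$$f_j(x)=\zeta(x_j-a_jx_m+\theta_j)\quad(j<m),\qquad f_m=0,\qquad\bar f=\frac1m\sum_{j=1}^mf_j,$$
$$F_i(x)=\tfrac14\big(f_i(x)-\bar f(x)\big)+2\epsilon\,\zeta(x_m+\theta_m).$$
Since $\|a\|\le1$, the map $(f_j)_{j}$ is $\sqrt2$-Lipschitz. Hence each $F_i$ is bounded and has Lipschitz constant at most $\sqrt2/4+2\epsilon<1$. The sum $\sum_iF_i$ takes values in $[0,40m\epsilon\delta]$, so (2.2) holds.

*A fixed point is unlikely to be stationary.* Let $w=(a_1,\dots,a_{m-1},1,0,\dots,0)$. All the $f_j$ are constant along $w$. Suppose that $\operatorname{dist}(x_m+\theta_m,T\mathbb Z)>\delta$. Then all $g\in\partial_\delta F(x)$ have the same value of $\langle g,w\rangle$, which is $2\epsilon$ or $-2\epsilon$. Thus $\|g\|\ge\sqrt2\,\epsilon$. A fixed $x$ is therefore stationary with probability at most $2\delta/T=1/10$.

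*The answer to a fixed query is predictable.* Fix $(x,z)$. Let $X_j=f_j(x)-f_j(z)$, so that $X_m=0$, and let $\bar X=\frac1m\sum_jX_j$. For $j<m$ we can write
$$X_j=\zeta(\alpha_j+\Theta_j)-\zeta(\Theta_j),$$
where
$$\alpha_j=x_j-z_j-a_j(x_m-z_m),\qquad\Theta_j=(z_j-a_jz_m+\theta_j)\bmod 2T .$$
The variables $\Theta_j$ are uniform, and all the $\alpha_j,\Theta_j$ are mutually independent.

Suppose first that $x_m=z_m$. The sums of the objectives at $x$ and $z$ then agree, so $F(x)\le F(z)$ holds exactly when every $X_j=0$. This has probability one if $x_j-z_j\in2T\mathbb Z$ for all $j<m$, and probability zero otherwise. Call the almost sure answer the *default* answer.

Suppose next that $x_m\ne z_m$, and let the default answer be "no". Put $\mu=\min\{|x_m-z_m|,T\}$ and $h=8\epsilon\mu$. If $F(x)\le F(z)$, then the numbers $s_i=h-(X_i-\bar X)$ are nonnegative and sum to $mh$.

We have $X_j=s_m-s_j$, and the affine map $(s_j)_{j<m}\mapsto(X_j)_{j<m}$ has determinant of absolute value $m$. So $(X_j)_{j<m}$ lies in a fixed simplex of volume
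$$\frac{m(mh)^{m-1}}{(m-1)!}\le me^mh^{m-1}\le(2e^2h)^{m-1}.$$

The variable $\alpha_j$ is uniform on an interval of length $I=2|x_m-z_m|/\sqrt m$. On such an interval, $\zeta$ has slope $\pm1$ and takes each value at most $I/T+2$ times. Conditioning on $\Theta_j$ shows that $X_j$ has density at most $1/T+2/I\le2\sqrt m/\mu$. By independence,
$$\mathbb P[F(x)\le F(z)]\le(32e^2\epsilon\sqrt m)^{m-1}\le(240\,\epsilon\sqrt m)^{m-1}=:\nu .$$

*Completing the proof.* Fix the random seed of the algorithm and feed it default answers. This produces at most $k$ queries and an output, none of which depends on the instance. The true execution differs from this one with probability at most $k\nu$. Averaging over the seed gives $2/3\le k\nu+1/10$, and so $k\ge1/(2\nu)$. □

**Corollary 5.2.** Fix $n\ge m\ge7$ and $L,\delta,\Delta>0$. As $\epsilon\to0$, the worst-case number of dominance queries needed to find a $(\delta,\epsilon)$-Goldstein stationary point of (2.1), with probability at least $2/3$, is $\Theta(\epsilon^{-(m-1)})$.

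*Proof.* Here $Q^*=\epsilon^{-5-o(1)}$ and $m-1\ge6$. Combine Theorems 4.7 and 5.1. □

## 6. Conclusion

Pareto dominance alone suffices to find Goldstein stationary points of Lipschitz MOPs whose objectives have a sum bounded below. For $n\ge m$ and small $\epsilon$, the cost includes an unavoidable term $\big(\Theta(L/(\epsilon\sqrt m))\big)^{m-1}$. This term is additive, and it disappears once an admissible pair is known. The remaining cost is polynomial in all parameters, including the number of objectives.

We have not proved that the term $Q^*$ is optimal. In particular, the exact exponent of $\epsilon$ for $m\le6$ remains open. The parameters were chosen for the analysis, and the method has not been tested numerically.

## References

[1] Y. Akimoto and Y. Ollivier. Objective improvement in information-geometric optimization. In *Foundations of Genetic Algorithms XII*, 2013.

[2] E. M. Chayti, T. El Bakkali, and O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.

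[3] Q. Chen, K. Scheinberg, and Z. Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941, 2026.

[4] P.-Y. Chiang, M. Curry, A. Abdelkader, A. Kumar, J. Dickerson, and T. Goldstein. Detection as regression: Certified object detection with median smoothing. *Advances in Neural Information Processing Systems*, 33, 2020.

[5] F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, Philadelphia, 1990.

[6] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

[7] A. L. Custódio, Y. Diouane, R. Garmanjani, and E. Riccietti. Worst-case complexity bounds of directional direct-search methods for multiobjective optimization. *Journal of Optimization Theory and Applications*, 188:73–93, 2021.

[8] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *International Conference on Machine Learning*, 2023.

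[9] K. Deb, A. Pratap, S. Agarwal, and T. Meyarivan. A fast and elitist multiobjective genetic algorithm: NSGA-II. *IEEE Transactions on Evolutionary Computation*, 6(2):182–197, 2002.

[10] B. Gebken and S. Peitz. An efficient descent method for locally Lipschitz multiobjective optimization problems. *Journal of Optimization Theory and Applications*, 188(3):696–723, 2021.

[11] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[12] G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *Journal of Machine Learning Research*, 25, 2024.

[13] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, Providence, 2001.

[14] T. Lin, Z. Zheng, and M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *Advances in Neural Information Processing Systems*, 35:26160–26175, 2022.

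[15] G. Liuzzi and S. Lucidi. Worst-case complexity analysis of derivative-free methods for multi-objective optimization. arXiv:2505.17594, 2025.

[16] R. Rubinstein. The cross-entropy method for combinatorial and continuous optimization. *Methodology and Computing in Applied Probability*, 1:127–190, 1999.

[17] K. Scheinberg and Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, Cambridge, 2018.

[19] H. Wang, C. Zhang, X. Tao, Y. Zhang, and T. Li. Finding stationary points by comparisons. arXiv:2606.27082, 2026.

[20] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[21] Y. Zhao, C.-L. You, and W. Chen. Gradient-free methods for nonsmooth nonconvex multiobjective optimization. *Optimization Eruditorum*, 2(3):157–164, 2025.

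[22] W. Zheng and B. Doerr. Runtime analysis for the NSGA-II: Proving, quantifying, and explaining the inefficiency for many objectives. *IEEE Transactions on Evolutionary Computation*, 28, 2024.

[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 2003.
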